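# On the Limits of Sketching for Gaussian Process Regression: Kernel Evaluation Bounds for the Predictive Variance and the Marginal Likelihood

Claude

*Autonomous unpublished manuscript*

## Abstract

Malaviya, Chhaya, Dasgupta and Shit bound the error that a ridge leverage score sketch causes in the predictive variance and the negative log marginal likelihood (NLML) of Gaussian process regression. We determine how far these two guarantees can be improved by algorithms that see the inputs only through kernel evaluations. Our bounds are worst-case over kernels and datasets with at most $n$ points and effective dimension at most $d$, where $d$ exceeds an absolute constant.

When the responses are drawn from the model, estimating the NLML to additive error $\varepsilon\le c\sqrt d$ takes $\min\{n^2,nd^2/\varepsilon^2\}$ evaluations, up to one logarithmic factor. The plain sketch attains this for $\varepsilon\le1$, and a bias correction attains it over the whole range.

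For the variance, we allow unlimited preprocessing and count evaluations between the test point and the training points. A small relative error $\varepsilon$ with failure probability $\delta\le1/10$ takes $\Theta(\min\{n,\ d\sqrt{\ln(1/\delta)}/\varepsilon,\ d/\varepsilon^2\})$ non-adaptive evaluations. Adaptivity changes the middle term to $\sqrt{d(d+\ln(1/\delta))}/\varepsilon$. Both results extend to prescribed bounds on the effective dimension at all smaller scales.

## 1 Introduction

Gaussian process regression (GPR) adds two quantities to kernel ridge regression: a variance at each test point, and a marginal likelihood for comparing models. Malaviya et al. showed that a Nyström sketch approximates both. We ask what accuracy is possible with a given number of kernel evaluations.

**Gaussian Process Regression.** Let $K$ be the kernel matrix of $x_1,\dots,x_n$, let $y$ be the responses, and let $k_*=(k(x_*,x_i))_{i\le n}$. We rescale $k$ and $y$ so that the noise variance is $1$. This changes neither relative errors in the variance nor additive errors in the NLML. The two quantities are

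$$v(x_*)=k(x_*,x_*)-k_*^\top(K+I)^{-1}k_*,$$

$$\mathcal L(K)=\tfrac12y^\top(K+I)^{-1}y+\tfrac12\log\det(K+I)+\tfrac n2\log2\pi .$$

The effective dimension at scale $\gamma$ is $d_{\rm eff}(\gamma)=\operatorname{tr}K(K+\gamma I)^{-1}$.

**The Existing Guarantees.** Malaviya et al. replace $K$ by a sketch $L$ built from $m$ columns. Their proofs work on a spectral event that gives $0\preceq K-L\preceq\eta I$. We read their bounds as conditional on that event, which for small $\eta$ requires a sample size governed by $d_{\rm eff}(\eta)$.

**Two Questions.** Their NLML bound is of order $\eta n$ at best when $d_{\rm eff}(1)\le n/2$. A likelihood ratio is accurate to a constant factor only if the error is $O(1)$. How many evaluations does that accuracy require?

They also state a cost of $O(m^2)$ per prediction. However, the variance they analyze,

$$v_S(x_*)=k(x_*,x_*)-k_*^\top(L+I)^{-1}k_*,$$

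uses all $n$ entries of $k_*$. Can its accuracy be kept while reading only $O(m)$ entries? The answer differs between a pointwise guarantee (their Theorem 3) and a uniform one (their Corollary 3).

## 2 Nyström Sketching and Kernel Evaluation Models

**Nyström approximation.** For a landmark set $J\subseteq[n]$, put

$$\widehat K=K_{:,J}K_{J,J}^\dagger K_{J,:},\qquad E=K-\widehat K\succeq0,\qquad H=\widehat K(\widehat K+I)^{-1}.$$

We call $J$ *$\eta$-accurate* if $\|E\|\le\eta$.

**Prediction model.** A predictor knows the kernel and the training inputs and may preprocess them without limit. It is told $k(x_*,x_*)$. Otherwise it learns about $x_*$ only by *probing* entries of $k_*$. It is *non-adaptive* if the probed indices, which may be random, do not depend on $x_*$. It is *$(\varepsilon,\delta)$-accurate* if, for each $x_*$, its output is within $\varepsilon v(x_*)$ of $v(x_*)$ with probability at least $1-\delta$.

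The case $\delta=0$ covers uniform guarantees. If a predictor is accurate at all test points simultaneously with positive probability, fixing its coins makes it $(\varepsilon,0)$-accurate.

**Likelihood model.** An algorithm receives $y\sim\mathcal N(0,K+I)$, queries entries of $K$ adaptively, and outputs an estimate of $\mathcal L(K)$. Probabilities are over $y$ and the algorithm's coins. In both models only kernel evaluations are counted.

**Our Contributions.** Let $m$ bound $d_{\rm eff}(\eta)$. All optimality claims are worst-case over the classes of Definition 1 below.

1. We determine the optimal relative variance error with $\Theta(m)$ probes, up to absolute constants, for every $\delta\le1/10$, with and without adaptivity (Theorem 2).
2. We prove that, in the likelihood model, a small multiple of $nm$ evaluations cannot give NLML error below order $\eta\sqrt m$ (Theorem 4a).
3. We attain that error with $O(nm\log m)$ evaluations (Theorem 4b). The uncorrected sketch can have bias of order $\eta^2m$, so we estimate the bias and subtract it.

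## 3 Related Work

Ridge leverage score sampling is due to El Alaoui & Mahoney (2015). Musco & Musco (2017) made it efficient in kernel evaluations. Calandriello et al. (2019) obtained relative error $\varepsilon$ for the inducing point variance, with a number of landmarks that scales as $d\varepsilon^{-2}\log(n/\delta)$. At fixed confidence per test point, we reduce the number of probes to $O(d/\varepsilon)$ and show that this is optimal.

Burt et al. (2020) control the variational bound on the marginal likelihood through the trace of the residual, and give lower bounds on the number of inducing points. Xun (2026) characterizes the variational divergence within a factor of two. Stein (2014) and Daskalakis et al. (2021) study the divergence caused by low-rank covariances. These results concern particular families of approximations, whereas our lower bounds cover every algorithm in the stated models.

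Cesa-Bianchi et al. (2015) proved kernel evaluation lower bounds for learning. The closest result to Theorem 4a is by Fernández et al. (2019), who show that approximating the vector $(K+I)^{-1}y$ to relative error $\varepsilon$ requires $\Omega(nd/\varepsilon)$ evaluations. We borrow their hidden clusters. Our target is a single number and $y$ is correlated with $K$, so we add hidden signs and argue by anti-concentration.

Several other ingredients are adapted from elsewhere. Combining a control variate with a median of means is a standard method in numerical integration. Kunsch & Rudolf (2018) found its optimal dependence on the confidence level for Sobolev classes, using lower bounds in the style of Bakhvalov, and Theorem 2 follows that pattern. Andoni et al. (2016) found a gap between $1/\varepsilon$ and $1/\varepsilon^2$ for pointwise and uniform graph sketches. Stochastic corrections to a preconditioned log-determinant appear in Wenger et al. (2022) and Cortinovis & Toni (2026), using products with the full matrix. We instead estimate traces of powers from independent samples, as Kong & Valiant (2017) do.

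## 4 Algorithms

**Definition 1.** A *profile* is a nonincreasing function $m:(0,1]\to[4,n]$ such that $\gamma\,m(\gamma)$ is nondecreasing. A kernel and a dataset of at most $n$ points *obey* the profile if $d_{\rm eff}(\gamma)\le m(\gamma)$ for all $\gamma\in(0,1]$. We write $d=m(1)$ and, once $\eta$ is fixed, $m=m(\eta)$.

The function $d_{\rm eff}$ itself has both monotonicity properties. The main examples are

$$m_\rho(\gamma)=\min\{n,\ d\gamma^{-1/\rho}\},\qquad\rho\ge1 .$$

Obeying $m_1$ is equivalent to $d_{\rm eff}(1)\le d$. Larger $\rho$ expresses polynomial eigenvalue decay.

Put $\lambda=\ln(1/\delta)$. Let $\kappa=d$ for non-adaptive predictors and $\kappa=1$ for adaptive ones.

---

**Algorithm 1** Corrected predictive variance

**Input:** an $\eta$-accurate set $J$.

1. Probe $k_J=(k(x_*,x_j))_{j\in J}$. Set $\hat k=K_{:,J}K_{J,J}^\dagger k_J$, $\ w=(\widehat K+I)^{-1}\hat k$ and $\tilde v=k(x_*,x_*)-\hat k^\top w$.
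2. Set $\pi_i\propto H_{ii}$ (non-adaptive) or $\pi_i\propto w_i^2$ (adaptive). If these weights all vanish, or if $\kappa\lambda\ge m/9$, return $\tilde v$.
3. Draw $\lceil8\lambda\rceil$ groups of $\lceil m/(9\lambda)\rceil$ independent indices from $\pi$. For each index $i$, probe $k(x_*,x_i)$ and form $w_i(k(x_*,x_i)-\hat k_i)/\pi_i$.
4. Return $\tilde v$ minus twice the median of the group means.

---

**Algorithm 2** Corrected NLML

**Input:** $y$, and an $\eta$-accurate set $J$ with $\eta\le1/32$.

1. Read the diagonal and the columns $J$ of $K$. Set $\pi_i\propto[\widehat K(\widehat K+\eta I)^{-1}]_{ii}+E_{ii}/\eta$. (If the diagonal vanishes, return $\mathcal L(0)$.)
2. Let $s=\lceil3m\rceil$ and $p_0=\lceil\ln m\rceil$. Draw independent matrices $D_1,\dots,D_{2p_0}$, each the average of $e_ie_i^\top/\pi_i$ over $s$ independent draws $i\sim\pi$.
3. Set $\Gamma_l=D_{2l-1}(I-HD_{2l})$ and $t_p=\operatorname{tr}(\Gamma_1E\,\Gamma_2E\cdots\Gamma_pE)$.
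4. Return $\mathcal L(\widehat K)-\sum_{p=2}^{p_0}(-1)^pt_p/(2p)$.

---

## 5 Theoretical Guarantees

**Setup.** Fix a profile and $\eta\in(0,1]$. Proofs are in the appendices.

### 5.1 Predictive Variance

We first show that the predictor of Malaviya et al. has a uniform relative guarantee, without the factor $\sqrt n$ of their Corollary 3.

**Proposition 1** (Reading all of $k_*$). *If $L\succeq0$ and $0\preceq K-L\preceq\eta I$, then for every $x_*$,*

$$0\le v(x_*)-v_S(x_*)\le(\eta+\eta^2)\,v(x_*).$$

The next theorem measures how much of this accuracy survives with $\Theta(m)$ probes.

**Theorem 2** (Optimal variance error). *Let $0\le\delta\le1/10$ and*

$$e_V(\eta)=\eta+\sqrt{\eta\,\min\{1,\kappa\lambda/m\}} .$$

*The following hold for non-adaptive predictors with $\kappa=d$, and for adaptive predictors with $\kappa=1$.*

*(a) For the kernel $\exp(-\|x-x'\|^2/2)$ in dimension at most $m$, some dataset obeying the profile admits no $(e_V(\eta)/500,\delta)$-accurate predictor with at most $m/12$ probes.*

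*(b) For every kernel and dataset obeying the profile, Algorithm 1 with a suitable $J$ is $(18e_V(\eta),\delta)$-accurate and uses at most $5m$ probes.*

**Corollary 1** (Probe complexity). *For the profile $m_\rho$, $\varepsilon\le1/500$ and $\delta\le1/10$, the worst-case number of probes needed for $(\varepsilon,\delta)$-accuracy is*

$$\Theta\Big(\min\Big\{n,\ \ d\varepsilon^{-1/\rho}+d\Big(\frac{\kappa\lambda}{d\varepsilon^2}\Big)^{1/(\rho+1)},\ \ d\varepsilon^{-2/\rho}\Big\}\Big).$$

**Discussion.** Take $\rho=1$. At fixed confidence, $O(d/\eta)$ non-adaptive probes recover the accuracy $O(\eta)$ of Proposition 1. After preprocessing, such a prediction does take $O(m^2)$ arithmetic, because each required $w_i$ and $\hat k_i$ is a linear form in $k_J$.

Recovering the same accuracy uniformly requires order $\min\{n,d/\eta^2\}$ probes. Between these extremes, a fixed sketch pays a factor $\sqrt{\ln(1/\delta)}$. With one adaptive round, confidence costs only a constant factor down to $\delta=e^{-d}$.

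### 5.2 Negative Log Marginal Likelihood

Under the model, the errors in the data-fit term and in the log-determinant cancel to first order. The following standard Gaussian computation expresses this.

**Proposition 3** (Uncorrected sketches). *Let $y\sim\mathcal N(0,K+I)$, fix $0\preceq L\preceq K$, and put $G=(L+I)^{-1/2}(K-L)(L+I)^{-1/2}$. Then $\mathcal L(L)-\mathcal L(K)$ has variance at most $\frac12\|K-L\|_F^2$ and mean*

$$\tfrac12\operatorname{tr}\big(G-\log(I+G)\big)\in\big[0,\tfrac14\|K-L\|_F^2\big].$$

An $\eta$-accurate set has $\|E\|_F^2\le3\eta^2m$ (Lemma 6). Writing

$$e_L(\eta)=\eta\sqrt{m(\eta)},$$

the plain Nyström NLML therefore has error $O(e_L+e_L^2)$.

The second term can occur. Take $K=\eta I_N$ with $N=\lfloor m\rfloor$, and any such $L$ of rank at most $N/2$. Then $G$ has the eigenvalue $\eta$ at least $N/2$ times, so the bias is at least $N\eta^2/16$. The next theorem removes the second term and shows that the first cannot be removed.

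**Theorem 4** (Optimal NLML error). *There are absolute constants $c,C,d_0>0$ such that the following hold in the likelihood model whenever $d\ge d_0$.*

*(a) For every algorithm making at most $c\,nm$ evaluations, there is a linear-kernel dataset obeying the profile on which its error exceeds $c\,e_L(\eta)$ with probability greater than $1/2$.*

*(b) There is an algorithm making at most $C\,nm\log m$ evaluations whose error is at most $20e_L(\eta)$ with probability at least $9/10$, for every kernel and dataset obeying the profile.*

**Corollary 2** (Evaluation complexity). *For the profile $m_\rho$, $d\ge d_0$ and $\varepsilon\le c\sqrt d$, put*

$$m_*=\min\big\{n,\ (d^\rho/\varepsilon)^{2/(2\rho-1)}\big\}.$$

*In the likelihood model, error $\varepsilon$ with probability $9/10$ requires $\Omega(nm_*)$ evaluations in the worst case, and $O(nm_*\log m_*)$ suffice. For $\varepsilon\le1$ the uncorrected sketch attains this upper bound.*

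### 5.3 Interpretation

If only $d_{\rm eff}(1)\le d$ is known, then $O(nd\log d)$ evaluations give NLML error $O(\sqrt d)$. Constant error costs the equivalent of $\min\{n,d^2\}$ columns. Once $d\ge\sqrt n$, every algorithm must read a constant fraction of the matrix in the worst case.

Corollary 1 of Malaviya et al. considers eigenvalues $i^{-\rho}$ with noise variance $1/n$, which gives $d\asymp n^{1/\rho}$. For this profile, constant NLML error costs $\min\{n^2,n^{1+2/(2\rho-1)}\}$ evaluations up to a logarithm. Subquadratic cost is thus possible exactly when $\rho>3/2$.

The obstruction is the data-fit term. The proof of Theorem 4a applies unchanged to estimating $\frac12y^\top(K+I)^{-1}y$ alone.

## 6 Conclusion

In the two models of Section 2, a Nyström sketch with a sampled correction is worst-case optimal, up to constants for the variance and up to one logarithm for the NLML. The lower bounds do not exclude faster methods that use input coordinates or low-dimensional geometry. The NLML upper bound relies on the responses following the model.

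## A Common Setup

Represent the training points and the test point by vectors $\phi_i$ and $\phi$ in a finite-dimensional feature space. Let $\Phi$ have rows $\phi_i^\top$ and put $A=\Phi^\top\Phi$. Let $P$ project onto the span of the landmark features, and put $Q=I-P$ and $W=(I+PAP)^{-1}$. Then

$$\widehat K=\Phi P\Phi^\top,\qquad E=\Phi Q\Phi^\top,\qquad H=\Phi PW\Phi^\top .$$

The set $J$ is $\eta$-accurate exactly when $\|\Phi Q\|^2\le\eta$. Every profile satisfies

$$m(\gamma)\ge\max\big\{d,\ m\min\{1,\eta/\gamma\}\big\}.\tag{1}$$

The first lemma is a version of the barrier argument of Spielman & Srivastava (2012), included for completeness.

**Lemma 5.** *If $d_{\rm eff}(\eta)\le m$, there is an $\eta$-accurate set of size at most $2m+2$.*

*Proof.* Rescale so that $\eta=1$, and put $\mu=m+\frac12$. Schur complements are monotone, so we may add a small multiple of $I$ and assume $K\succ0$ and $d_{\rm eff}(1)\le\mu$. If there are at most $\lceil2\mu\rceil$ points, take them all.

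Let $B\succ0$ have order at least two and $\operatorname{tr}B^{-1}\le\mu$. Then $Z=(B-I/\mu)^{-1}\succ0$. Deleting row and column $i$ of $B-I/\mu$ leaves a positive definite matrix whose inverse has trace $\operatorname{tr}Z-(Z^2)_{ii}/Z_{ii}$. For some $i$ the subtracted term is at least $\operatorname{tr}Z^2/\operatorname{tr}Z$. Moreover,

$$\operatorname{tr}Z-\operatorname{tr}B^{-1}=\frac{\operatorname{tr}(B^{-1}Z)}{\mu}\le\frac{\operatorname{tr}(B^{-1}Z)}{\operatorname{tr}B^{-1}}\le\frac{\operatorname{tr}Z^2}{\operatorname{tr}Z}.$$

The last two expressions average the eigenvalues $z$ of $Z$ with weights $z/(1+z/\mu)$ and $z$ respectively. The ratio of the second weight to the first increases with $z$, which gives the last inequality.

Thus we can subtract $I/\mu$ and delete an index without increasing the trace of the inverse. Start from $B=K^{-1}+I$, repeat $\lceil2\mu\rceil$ times, and let $J$ be the deleted set. Then $(K^{-1})_{J^c,J^c}\succ I$. The inverse of this block is the only nonzero block of $E$. ∎

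**Lemma 6.** *Let $J$ be $\eta$-accurate and $d_{\rm eff}(\eta)\le m$. Put $\Lambda=PAP+\eta I$, $u_i=\Lambda^{-1/2}\phi_i$ and $U=\sum_iu_iu_i^\top$. Then*

$$W\preceq3(I+A)^{-1},\quad U\preceq2I,\quad\operatorname{tr}U\le3m,\quad\operatorname{tr}E\le3\eta m,\quad\|E\|_F^2\le3\eta^2m .$$

*Proof.* We have $A\preceq2PAP+2QAQ\preceq2\Lambda$, so $U\preceq2I$. It also follows that $A+\gamma I\preceq3(PAP+\gamma I)$ for $\gamma\ge\eta$. Taking $\gamma=1$ bounds $W$, and taking $\gamma=\eta$ gives $\operatorname{tr}U=\operatorname{tr}A\Lambda^{-1}\le3m$. Finally,

$$\|u_i\|^2=[\widehat K(\widehat K+\eta I)^{-1}]_{ii}+E_{ii}/\eta.\tag{2}$$

Hence $\operatorname{tr}E\le\eta\operatorname{tr}U$, and $\|E\|_F^2\le\eta\operatorname{tr}E$. ∎

## B Predictive Variance

We use the standard formulas

$$v=\phi^\top(I+A)^{-1}\phi=\max_\psi\big(2\phi^\top\psi-\|\psi\|^2-\|\Phi\psi\|^2\big)=\min_\omega\big(\|\phi-\Phi^\top\omega\|^2+\|\omega\|^2\big).\tag{3}$$

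### B.1 Proof of Proposition 1

The minimizer in (3) is $\omega=(K+I)^{-1}k_*$, so $\|\omega\|^2\le v$. With $F=K-L$, two applications of the resolvent identity give

$$v-v_S=\omega^\top\big(F+F(L+I)^{-1}F\big)\omega .$$

The middle matrix lies between $0$ and $(\eta+\eta^2)I$. ∎

### B.2 Proof of Theorem 2a

**Step 1: The dataset.** Let $B=\lfloor d/4\rfloor$ in the non-adaptive case and $B=1$ in the adaptive case. Put

$$N=\lfloor m/(2B)\rfloor\ge2,\qquad j=\min\{\lceil N/4\rceil,\lfloor\lambda/2\rfloor\},\qquad h=\eta/2,\qquad a=1-h .$$

Then $m/3\le BN\le m/2$ and $1\le j\le N/2$. Since $j\ge\min\{N,\lambda\}/4$ and $1/N\ge2B/m\ge\kappa/(4m)$,

$$j/N\ge\tfrac1{16}\min\{1,\kappa\lambda/m\}.\tag{4}$$

Define $s>0$ by $e^{-s^2}=a$, so that $s^2\ge h$, and put $t=N^{-1/2}$. Take orthonormal vectors $c_b$ and $e_{b,i}$ for $b\in[B]$ and $0\le i\le N$. There are $B(N+2)\le m$ of them. For a large $R$, the training points are

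$$x_{b,i}=Rc_b+se_{b,i},\qquad b\in[B],\ i\in[N].$$

For $T\subseteq[N]$ with $|T|=j$, the test points are

$$z_b=Rc_b+te_{b,0},\qquad z_{b,T}=Rc_b+\frac t{\sqrt j}\sum_{i\in T}e_{b,i}.$$

The kernel vectors of $z_b$ and $z_{b,T}$ differ only at the points $x_{b,i}$ with $i\in T$.

The matrix $K-hI$ is constant on blocks, so it has rank at most $B$. Hence $d_{\rm eff}(\gamma)\le d/4+(m/2)\min\{1,\eta/\gamma\}$. By (1), the dataset obeys the profile.

**Step 2: The variance gap.** As $R\to\infty$, the variances converge to those for a single block. For a single block,

$$(K+I)^{-1}=\frac{I-a\mathbf 1\mathbf 1^\top/D}{1+h},\qquad D=1+h+aN\in[N/2,\,2N].$$

The two kernel vectors are $u\mathbf 1$ and $u(\mathbf 1+\beta\mathbf 1_T)$, where

$$u^2=ae^{-1/N}\ge0.3,\qquad\beta=e^{st/\sqrt j}-1\ge\sqrt{h/(Nj)}.$$

Therefore

$$v(z_b)=\frac{1+h+aN(1-e^{-1/N})}{D}\le\frac2D\le\frac4N .$$

Using $aj/D\le1/2$ and $1+h\le3/2$,

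$$v(z_b)-v(z_{b,T})=u^2\Big(\frac{2\beta j}{D}+\frac{\beta^2j}{1+h}\Big(1-\frac{aj}D\Big)\Big)\ge\frac{\sqrt{hj/N}+h}{10N}.$$

By (4), the gap is at least $e_V(\eta)v(z_b)/240$. Fix a finite $R$ for which it exceeds $e_V(\eta)v(z_b)/250$. Then no number approximates both variances to relative error $e_V(\eta)/500$.

**Step 3: Indistinguishability.** Fix the coins of a predictor with at most $m/12\le BN/4$ probes. Let $S_b$ be the set of $i$ for which it probes $x_{b,i}$ on input $z_b$. In both cases $\sum_b|S_b|\le BN/4$, since either $B=1$ or the probes do not depend on the input. So at least half of the blocks have $|S_b|\le N/2$.

For such a block, a uniformly random $T$ avoids $S_b$ with probability at least

$$\prod_{i=0}^{j-1}\frac{N/2-i}{N-i}\ge\tfrac12\,4^{-(j-1)}.$$

In that event the predictor gives the same answer on $z_b$ and $z_{b,T}$, so it fails on one of them.

Choose $b$ and $T$ uniformly, and choose between the two test points by a fair coin. The failure probability is at least $\frac124^{-j}$. This exceeds $\delta$ when $\delta=0$. For $0<\delta\le1/10$ it is at least $2^{-1-\lambda}>e^{-\lambda}=\delta$. Averaging over the predictor's coins gives a test point with failure probability above $\delta$. ∎

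### B.3 Proof of Theorem 2b

Take $J$ from Lemma 5.

**Step 1: Isolating the first-order error.** Put $\psi=W\phi$ and $r=k_*-\hat k$. Then

$$w=\Phi P\psi,\qquad r=\Phi Q\psi,\qquad\phi=\psi+P\Phi^\top w,\qquad\tilde v=\phi^\top W\phi=\|\psi\|^2+\|w\|^2 .$$

Substituting $\psi$ in the maximum and $w$ in the minimum of (3) gives

$$-\|r\|^2\le v-(\tilde v-2w^\top r)\le\|Q\Phi^\top w\|^2 .$$

Write $\tilde v=v_1+v_2$ with $v_1=\phi^\top PWP\phi$ and $v_2=\|Q\phi\|^2$. We have $\|w\|^2\le v_1$, $\|r\|^2\le\eta v_2$ and $v_1v_2\le\tilde v^2/4$. Together with Lemma 6, this gives

$$|v-(\tilde v-2w^\top r)|\le\eta\tilde v,\qquad2|w^\top r|\le\sqrt\eta\,\tilde v,\qquad\tilde v\le3v.\tag{5}$$

If $\kappa\lambda\ge m/9$, then (5) gives $|\tilde v-v|\le9e_V(\eta)v$, as required.

**Step 2: Sampling.** Suppose $\kappa\lambda<m/9$. Cauchy–Schwarz gives $w_i^2\le H_{ii}v_1$. So under either rule a vanishing weight forces $w_i=0$. If all weights vanish, (5) finishes the proof.

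Otherwise $w_ir_i/\pi_i$ has mean $w^\top r$. Since $\operatorname{tr}H\le d$, its second moment is at most

$$\kappa v_1\|r\|^2\le\kappa\eta\tilde v^2/4 .$$

By Chebyshev's inequality, each group mean is within $3\tilde v\sqrt{\kappa\eta\lambda/m}$ of $w^\top r$ with probability at least $3/4$. By Hoeffding's inequality, so is the median with probability at least $1-e^{-\lambda}$. By (5), the total error is then at most $18e_V(\eta)v$.

The number of probes is at most $2m+2+9\lambda\,(m/(9\lambda)+1)\le5m$. ∎

## C Negative Log Marginal Likelihood

### C.1 Proof of Proposition 3

Write $y=(L+I)^{1/2}(I+G)^{1/2}\xi$ with $\xi$ standard Gaussian. Then

$$\mathcal L(L)-\mathcal L(K)=\tfrac12\xi^\top G\xi-\tfrac12\log\det(I+G).$$

This has the stated mean, and its variance is $\frac12\|G\|_F^2$. Now use $\|G\|_F\le\|K-L\|_F$ and $0\le g-\log(1+g)\le g^2/2$ for $g\ge0$. ∎

### C.2 Proof of Theorem 4a

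Let $\mathcal Q(X,r)=\sup_u\Pr(u\le X\le u+r)$. We use the Kolmogorov–Rogozin inequality (Rogozin, 1961): if $X$ is a sum of independent variables, at least $N$ of which satisfy $\mathcal Q(\cdot,r)\le3/4$, then $\mathcal Q(X,r)\le C_0/\sqrt N$ for an absolute constant $C_0$.

Put $\zeta=1/(8C_0)$. Covering a longer interval by intervals of length $r$ gives

$$\mathcal Q(X,\zeta r\sqrt N)\le C_0(\zeta+N^{-1/2})\le\tfrac14\qquad\text{if }N\ge\zeta^{-2}.\tag{6}$$

**Step 1: The distribution.** Set $\theta=1/100$, $\alpha=\min\{400^{-2},\zeta^2/8\}$ and $d_0=2/\alpha^2$. Put

$$M=\lfloor\alpha m\rfloor,\qquad\nu=n/M,\qquad a=\eta/\nu .$$

Then $M\ge\alpha m/2\ge1/\alpha$, $\nu\ge1/\alpha$ and $a\le\alpha$.

Draw independent uniform labels $g_i\in[M]$ and signs $\sigma_i\in\{\pm1\}$ for $i\in[n]$. Let $x_i=\sqrt a\,\sigma_ie_{g_i}$, so that

$$K_{ij}=a\,\sigma_i\sigma_j\mathbf 1[g_i=g_j].$$

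This matrix has rank at most $M$ and trace $\eta M$. Thus $d_{\rm eff}(\gamma)\le M\min\{1,\eta/\gamma\}$, and by (1) every realization obeys the profile.

Generate the responses as $y_i=\sqrt a\,\sigma_if_{g_i}+\xi_i$, with independent standard Gaussians $f_g$ and $\xi_i$. Let $n_g$ count the indices with label $g$, and put $S_g=\sum_{i:g_i=g}\sigma_iy_i$. Then

$$\mathcal L(K)=\tfrac12\|y\|^2+\tfrac n2\log2\pi+\tfrac12\sum_g\log(1+an_g)-\sum_gX_g,\qquad X_g=\frac{aS_g^2}{2(1+an_g)}.\tag{7}$$

By averaging, it suffices to bound the success probability of a deterministic algorithm on this distribution. Let it make at most $q=\theta^2nM/2$ queries on every input.

**Step 2: Few indices are exposed.** Call $i$ *exposed* if some queried off-diagonal entry in row or column $i$ is nonzero.

Fix $i$. Run the algorithm with the same $y$, but with the off-diagonal entries of row and column $i$ replaced by zero. Let $T_i$ contain the labels of the partners of $i$ in the first $\lfloor\theta M\rfloor$ off-diagonal queries involving $i$, or in all of them if there are fewer.

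If $g_i\notin T_i$, the real run agrees with the modified run until a further query involves $i$. So an exposed index either has $g_i\in T_i$ or is involved in more than $\theta M$ queries. At most $2q/(\theta M)=\theta n$ indices are of the second kind.

The set $T_i$ is a function of $y_i$ and $(g_j,\sigma_j,y_j)_{j\ne i}$. Replacing $y_i$ by $\xi_i$ makes these variables independent of $g_i$. It changes their joint law with $g_i$ by at most $\mathbb E|\sqrt af_1|/\sqrt{2\pi}\le\sqrt\alpha$ in total variation. Hence $\Pr(g_i\in T_i)\le\theta+\sqrt\alpha$. The expected fraction of exposed indices is at most $2\theta+\sqrt\alpha$.

**Step 3: Many labels have many good indices.** Call $i$ *good* if it is unexposed and

$$|y_i|\ge\theta,\qquad|\sqrt af_{g_i}y_i|\le\tfrac12,\qquad n_{g_i}\le2\nu .$$

These conditions fail with probability at most $\theta$, $3\sqrt\alpha$ and $4\alpha$ respectively. The first bound follows from the Gaussian density. The second follows from Markov's inequality and $\mathbb E|f_{g_i}y_i|\le\sqrt2$. The third follows from Chebyshev's inequality for $n_{g_i}-1\sim\mathrm{Bin}(n-1,1/M)$.

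The expected fraction of indices that are not good is thus at most $3\theta+8\sqrt\alpha\le1/20$. With probability at least $9/10$, at least $n/2$ indices are good.

Call a label *rich* if it has at least $\nu/4$ good indices. The other labels hold at most $n/4$ good indices in total, and no label holds more than $2\nu$. So on this event at least $M/8$ labels are rich.

**Step 4: The unexposed signs stay independent.** Given $f$, $y$ and all labels, the signs are independent, with odds

$$\frac{\Pr(\sigma_i=1)}{\Pr(\sigma_i=-1)}=\exp(2\sqrt af_{g_i}y_i).$$

With $f$, $y$ and the labels fixed, changing unexposed signs changes no queried entry, and so leaves the run unchanged. Conditioning further on the transcript and the exposed signs therefore restricts the sign vector to a subcube whose free coordinates are the unexposed indices. Those signs remain independent with the same odds.

Call all this information $\mathcal F$. It determines the output, the good indices, and every term of (7) except $\sum_gX_g$. Given $\mathcal F$, the $X_g$ are independent. Each value of a good sign has conditional probability at most $e/(1+e)<3/4$.

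**Step 5: Anti-concentration.** Work conditionally on $\mathcal F$, on the event of Step 3. For a good index, $\mathcal Q(\sigma_iy_i,\theta)\le3/4$. Since $\nu/4\ge\zeta^{-2}$, inequality (6) shows that every rich label satisfies

$$\mathcal Q(S_g,r)\le\tfrac14,\qquad r=\zeta\theta\sqrt\nu/2 .$$

The numbers whose squares lie in a given interval of length $r^2$ are covered by two intervals of length $r$. So $\mathcal Q(S_g^2,r^2)\le1/2$. A rich label has $an_g\le2$, and hence

$$\mathcal Q(X_g,r')\le\tfrac12,\qquad r'=ar^2/6=\zeta^2\theta^2\eta/24 .$$

Apply (6) again, now to $\sum_gX_g$, using $M/8\ge\zeta^{-2}$. Every interval of length $\zeta r'\sqrt{M/8}$ contains $\mathcal L(K)$ with conditional probability at most $1/4$.

Because $M\ge\alpha m/2$, there is an absolute $c>0$ such that this length is at least $2c\eta\sqrt m$ and $q\ge c\,nm$. The probability that the error is at most $c\eta\sqrt m$ is therefore at most $1/10+1/4<1/2$. ∎

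### C.3 Proof of Theorem 4b

We may assume $\eta\le1/32$. For larger $\eta$, use the scale $1/32$, which increases $m$ by a factor of at most $32$ and decreases $e_L$.

**Step 1: Cost.** We use the main result of Musco & Musco (2017). If $d_{\rm eff}(\eta)\le m$, their recursive sampler returns, with probability at least $0.99$, an $\eta$-accurate set of size $O(m\log m)$ using $O(nm\log m)$ evaluations. Run it independently of $y$, stop if it exceeds this budget, and condition on success. Then run Algorithm 2.

Each $\Gamma_l$ is supported on a set of at most $2s$ rows and the same set of columns. The traces need only the blocks of $E$ between the supports of $\Gamma_l$ and $\Gamma_{l+1}$, and between those of $\Gamma_l$ and $\Gamma_1$. This takes $O(p_0s^2)=O(nm\log m)$ further evaluations, since $m\le n$.

**Step 2: Bias.** Let $G$ be as in Proposition 3 with $L=\widehat K$. Then $\|G\|\le\eta$ and $\operatorname{tr}G\le3\eta m$. The $\Gamma_l$ are independent with mean $I-H=(\widehat K+I)^{-1}$, so $\mathbb Et_p=\operatorname{tr}G^p$.

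The mean in Proposition 3 equals $\sum_{p\ge2}(-1)^p\operatorname{tr}G^p/(2p)$. Its terms beyond $p_0$ sum in absolute value to at most $\eta^{p_0}\operatorname{tr}G\le3\eta$.

**Step 3: One sampled matrix.** Use the notation of Lemma 6. By (2), $\pi_i=\|u_i\|^2/\operatorname{tr}U$. Put $\hat U_l=\Lambda^{-1/2}\Phi^\top D_l\Phi\Lambda^{-1/2}$. Since $s\ge\operatorname{tr}U$ and $U\preceq2I$,

$$\mathbb E\hat U_l^2\preceq U^2+\frac{\operatorname{tr}U}sU\preceq3U .\tag{8}$$

For every fixed matrix $Z$,

$$\operatorname{Var}\operatorname{tr}(\hat U_lZ)\le\frac1s\sum_{i:\pi_i>0}\frac{(u_i^\top Zu_i)^2}{\pi_i}\le\sum_i\|Zu_i\|^2\le2\|Z\|_F^2.\tag{9}$$

**Step 4: Products.** Put $Y=\Lambda^{1/2}PW\Lambda^{1/2}$, so that $0\preceq Y\preceq I$. Since $\Lambda^{1/2}Q=\sqrt\eta\,Q$,

$$Q\Phi^\top\Gamma_l\Phi Q=\eta\,Q\hat U_{2l-1}(I-Y\hat U_{2l})Q .$$

Thus $t_p=\eta^p\operatorname{tr}(F_1\cdots F_{2p})$, with independent factors $F_{2l-1}=Q\hat U_{2l-1}$ and $F_{2l}=(I-Y\hat U_{2l})Q$.

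Write $\|X\|_\star=(\mathbb E\|X\|_F^2)^{1/2}$. By (8), each odd factor has $\|F_l\|_\star\le3\sqrt m$. Also by (8), multiplying a random matrix on either side by an independent factor increases $\|\cdot\|_\star$ by a factor of at most $1+\sqrt6<4$.

As a function of one $\hat U_l$, the trace is a constant plus $\operatorname{tr}(\hat U_lZ_l)$. Up to a sign and multiplication by $Q$ and $Y$, the matrix $Z_l$ is the cyclic product of the other $2p-1$ factors. Since $p\ge2$, one of these is odd. Building the product outward from that factor gives $\|Z_l\|_\star\le3\sqrt m\,4^{2p-2}$.

The Efron–Stein inequality and (9) now give

$$\operatorname{Var}t_p\le36\,p\,m\,\eta^2(16\eta)^{2p-2}.$$

Since $16\eta\le1/2$, the correction has standard deviation at most

$$\sum_{p\ge2}\frac{3\eta\sqrt m}{\sqrt p}\,2^{1-p}\le3\eta\sqrt m .$$

**Step 5: Combining the bounds.** By Proposition 3 and Lemma 6, the root mean square error is at most

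$$\sqrt{3/2}\,\eta\sqrt m+3\eta\sqrt m+3\eta\le6\eta\sqrt m .$$

The error exceeds $20\eta\sqrt m$ with probability at most $0.09$. Adding the failure probability of Step 1 proves the claim. ∎

## D Proofs of the Corollaries

Let $e$ be $e_V$ or $e_L$. It is continuous and increasing, and it tends to zero with $\eta$. For $0<\tau\le1$,

$$e(\tau\eta)\le\sqrt\tau\,e(\eta),\qquad m(\eta)\le m(\tau\eta)\le m(\eta)/\tau .$$

Changing $\varepsilon$ by a constant factor therefore changes $m(e^{-1}(\varepsilon))$ by at most a constant factor. Since $e_V(1)\ge1$ and $e_L(1)=\sqrt d$, the restrictions on $\varepsilon$ keep all required scales in $(0,1]$.

Put $\bar m=m(e^{-1}(\varepsilon))$. Theorem 2 gives probe complexity $\Theta(\bar m)$. Theorem 4 gives evaluation complexity between $\Omega(n\bar m)$ and $O(n\bar m\log\bar m)$.

For the profile $m_\rho$, below the cap $n$ we have $\eta=(d/m)^\rho$, and

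$$e_V\asymp\min\Big\{\sqrt\eta,\ \eta+\sqrt{\eta\kappa\lambda/m}\Big\},\qquad e_L=d^\rho m^{1/2-\rho}.$$

Solving for $m$ gives the stated expressions. If the solution exceeds $n$, monotonicity gives $\bar m=n$.

Finally, for $\varepsilon\le1$, choose $\eta$ so that $e_L(\eta)$ is a small constant multiple of $\varepsilon$. The uncorrected error $O(e_L+e_L^2)$ is then at most $\varepsilon$ with probability $9/10$. ∎
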